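# A short proof of an adaptive forecasting bound for time varying autoregressive processes, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sánchez Pérez and Roueff stated a rate for forecasting a stable time varying autoregressive process (TVAR) with $\beta$-Lipschitz coefficients, $0<\beta\le1$, under the loss $|x-y|^q$. Their predictor aggregates $N\gtrsim\log T$ normalized least mean squares (NLMS) estimators. We give an elementary, self-contained proof under $3q$ noise moments, in which one Lyapunov inequality replaces the stability theory of random matrix products. We obtain the stated rate for $q=1$, for $q=2$ with $\beta\ne1/2$, and for $q\ge3$ with $\beta>1/2$, provided that $\log N$ is at most an explicit positive power of $T$. For every other pair $(q,\beta)$, we show that the stated rate is false and prove a corrected bound.

## 1 Introduction

A recursive forecaster of a slowly changing time series must decide how fast to forget the past. The right speed depends on a smoothness that is seldom known. Sánchez Pérez and Roueff [6] proposed to run NLMS at several speeds and to combine the forecasts with exponential weights. They work with the following model, in which we suppress the dependence on the sample size $T$.

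**Definition 1 (TVAR process)** *Let $\theta:[0,1]\to\mathbb R^d$ and $\sigma:[0,1]\to(0,\infty)$, and let the $\xi_t$ be i.i.d. and centered. With $\theta_t=\theta(t/T)$, $e_t=\sigma(t/T)\xi_t$ and $x_t=(X_t,\dots,X_{t-d+1})'$, a TVAR process obeys*
$$X_t=\theta_{t-1}'x_{t-1}+e_t,\qquad 1\le t\le T. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^\nu$ norm. We fix an integer $q\ge1$ and assume the following throughout.

* *Stability.* For some $\delta\in(0,1)$ and all $u$, the polynomial $1-\sum_j\theta_j(u)z^j$ has no zero in $|z|<1/\delta$.
* *Smoothness.* We have $|\theta(u)|\le L$ and $|\theta(u)-\theta(v)|\le L|u-v|^\beta$, with $\beta\in(0,1]$.
* *Noise.* We have $0<\sigma_-\le\sigma\le\sigma_+$ and $\mathbb E|\xi_0|^{3q}<\infty$.
* *Initial condition.* The vector $x_0$ is independent of $(\xi_t)_{t\ge1}$ and bounded in $L^{3q}$ uniformly in $T$. This covers the causal solution used in [6].

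Let $\mathcal F_t$ be generated by $x_0,\xi_1,\dots,\xi_t$. The excess risk of an adapted estimator $\hat\theta$ is
$$\mathcal R_T(\hat\theta)=\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E|\Delta_t-e_{t+1}|^q-\mathbb E|e_{t+1}|^q\Big),\qquad \Delta_t=(\hat\theta_t-\theta_t)'x_t. \tag{2}$$
Theorem 1 of [6] assumes more than $3q$ moments and $\log T=O(N)$. It asserts that the aggregate $\check\theta$ of $N$ NLMS estimators satisfies
$$\mathcal R_T(\check\theta)\le O(r_T),\qquad r_T=T^{-1/(1+2\beta)}+T^{-q\beta/(1+2\beta)}. \tag{3}$$

This statement cannot be proved as printed. It fails for $(q,\beta)=(2,1/2)$, and for $q\ge3$ with $\beta\le1/2$, already when $N=\lceil\log T\rceil$ (Theorem 2). We prove it for all $q$ and $\beta$ after replacing $q$ by $\min(q,2)$ in the rate and adding $\sqrt{\log N/T}$ (Theorem 1). This gives (3) itself for every pair $(q,\beta)$ outside those counterexamples, provided that $\log N=O(Tr_T^2)$. The proviso allows $N$ up to $\exp(T^c)$ for some $c>0$. For larger $N$, which [6] does not formally exclude, we prove only the corrected bound.

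The note [6] contains no detailed proof. The closest complete argument that we know is that of Giraud, Roueff and Sanchez-Perez [2], for $q=2$. Both rely on the NLMS bound of Moulines, Priouret and Roueff [5, Theorem 2], which holds the difficulty. Its proof establishes exponential stability for products of dependent random matrices and then bounds the terms of an error decomposition driven by these products. It yields a bound at each time, whereas (2) only requires a time average. We obtain that average by telescoping a one-step inequality.

Several ingredients are classical: the energy identity of adaptive filtering [8], comparison with a moving target [9], conditional excitation [3, 5], and the replacement of an iterate by a lagged one (see [7]). Prediction bounds without excitation, for bounded regressors, appear in [4]. What shortens the proof here is measuring the error with the pseudo-Huber function $\sqrt{\varepsilon^2+|\cdot|^2}$ of robust statistics. Excitation is then needed only along a bounded, slowly moving vector, for which it takes a few lines.

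Sections 2 and 3 contain the whole proof. Section 4 contains the counterexamples and is not used before. The positive constants $C,c$ may change from line to line. They depend only on $d$, $q$, the law of $\xi_0$ and the constants in the assumptions.

## 2 NLMS estimators

Let $\Pi(a)=a/\max(1,|a|)$ be the projection on the unit ball, and let $R=2^d-1$. Expanding the autoregressive polynomial in its roots shows that $|\theta_t|\le R$. The estimator with step size $\mu$ starts from $\tilde\theta_0=0$ and is given by
$$\tilde\theta_t=\tilde\theta_{t-1}+\gamma_{t-1}\big(X_t-\tilde\theta_{t-1}'x_{t-1}\big)x_{t-1},\qquad \gamma_t=\frac{\mu}{1+\mu|x_t|^2},\qquad \hat\theta_t(\mu)=R\,\Pi(\tilde\theta_t/R). \tag{4}$$

**Proposition 1** *Let $p=\min(q,2)$. Under the assumptions of Section 1, for $1/T\le\mu\le1$,*
$$\mathcal R_T(\hat\theta(\mu))\le C\Big[(T\mu)^{-1}+\big(\sqrt\mu+(T\mu)^{-\beta}\big)^p\Big]. \tag{5}$$

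We need two lemmas. The first is the usual linear representation, with the stability argument of [5, Lemma 12 and Proposition 13].

**Lemma 1** *There exist $\rho\in(0,1)$, deterministic vectors $a_{t,k}$ and $\mathcal F_0$-measurable vectors $x_t^0$ such that*
$$x_t=x_t^0+\sum_{k=0}^{t-1}a_{t,k}\xi_{t-k},\qquad \|x_t^0\|_{3q}\le C\rho^t,\qquad |a_{t,k}|\le C\rho^k. \tag{6}$$
*In particular $\|x_t\|_{3q}\le C$. Moreover, $\max_{k<d}|z'a_{t,k}|\ge c|z|$ for $t\ge d$ and $z\in\mathbb R^d$.*

*Proof.* The companion matrices with spectral radius at most $\delta$ form a compact set. By Cauchy's formula on the circle of radius $(1+\delta)/2$, there is one $m$ for which all their $m$-th powers have norm at most $1/4$. A product of the companion matrices of $m$ consecutive $\theta_t$ is within $CT^{-\beta}$ of such a power, so it has norm at most $1/2$ for large $T$. Iterating (1) gives (6), bounded values of $T$ being absorbed in $C$. Finally, the matrix $(a_{t,0},\dots,a_{t,d-1})$ is bounded and triangular, with diagonal entries at least $\sigma_-$. Its inverse is therefore bounded. ∎

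If $\xi_0=0$ a.s., then (6) gives $\mathcal R_T\le C/T$ for every estimator bounded by $R$. We may thus assume $\mathbb E|\xi_0|>0$.

The second lemma says that a bounded, slowly moving vector behaves as if it were independent of $x_t$.

**Lemma 2** *Let $(z_t)_{0\le t\le T}$ be adapted, with $|z_t|\le1$ and $\|z_t-z_{t-1}\|_{3q/2}\le\kappa$. Then*

(a) $|\mathbb E\,z_t'x_t|\le C(\kappa+\rho^t)$;

(b) $\big\||z_t|\,|x_t|\big\|_\nu\le C(\|z_t\|_\nu+\kappa+\rho^t)$ *for $1\le\nu\le q$*;

(c) $\mathbb E|z_t|^2\le C\big(\mu^{-1}\mathbb E[\gamma_t(z_t'x_t)^2]+\kappa+\mu\big)$ *for $t\ge d$.*

*Proof.* The vector $z_{t-k-1}$ is independent of $\xi_{t-k}$, and Hölder's inequality gives $\|(z_t-z_{t-k-1})\xi_{t-k}\|_q\le C(k+1)\kappa$. Hence
$$|\mathbb E\,z_t\xi_{t-k}|\le C(k+1)\kappa,\qquad \|z_t\xi_{t-k}\|_\nu\le C\|z_t\|_\nu+C(k+1)\kappa.$$
Summing against the coefficients in (6) proves (a) and (b).

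For real $A,B$, Jensen's and the triangle inequalities give
$$\mathbb E|A+B\xi_0|\ge\max\big(|A|,\ |B|\,\mathbb E|\xi_0|-|A|\big)\ge\tfrac12|B|\,\mathbb E|\xi_0|.$$
Put $z=z_{t-d}$. For each $k<d$, apply this to $z'x_t$ as a function of $\xi_{t-k}$, the other variables being fixed. Lemma 1 gives $\mathbb E[\,|z'x_t|\mid\mathcal F_{t-d}]\ge c|z|$, so $c\,\mathbb E|z|^2\le\mathbb E[\,|z|\,|z'x_t|\,]$. Replacing $z$ by $z_t$ changes each side by at most $C\,\mathbb E[\,|z_t-z|(1+|x_t|)]\le C\kappa$. Now (c) follows from Young's inequality in the form
$$|z_t|\,|z_t'x_t|\le\frac c2\big(|z_t|^2+\mu|x_t|^2\big)+\frac{(z_t'x_t)^2}{2c(1+\mu|x_t|^2)}.\qquad∎$$

*Proof of Proposition 1.* Put $b=(T\mu)^{-\beta}\le1$ and $m=\lceil1/\mu\rceil$. Let $u_t$ be the average of $\theta_t,\dots,\theta_{t-m+1}$, where $\theta_s=\theta_0$ for $s<0$. Then $|u_t|\le R$ and
$$|u_t-\theta_t|\le Lb,\qquad |u_t-u_{t-1}|=|\theta_t-\theta_{t-m}|/m\le L\mu b. \tag{7}$$
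We follow the error $D_t=\tilde\theta_t-u_t$ and its truncation $w_t=\Pi(D_t)$.

*Step 1: the truncated quantities move slowly.* We have
$$|\Pi(a)-\Pi(\tilde a)|\le\frac{2|a-\tilde a|}{\max(1,|a|)},\qquad |\tilde\theta_t-\tilde\theta_{t-1}|\le\mu|x_{t-1}|\big(|X_t|+|\tilde\theta_{t-1}|\,|x_{t-1}|\big).$$
The denominator on the left cancels the factor $|\tilde\theta_{t-1}|$ on the right. So the increments of $w_t$ and $\hat\theta_t$ are at most $C\mu(1+|x_{t-1}|^2+X_t^2)$, and Lemma 2 applies to $w_t$ and $\hat\theta_t/R$ with $\kappa=C\mu$.

Fix $\varepsilon\in(0,1]$ and set
$$V(a)=\sqrt{\varepsilon^2+|a|^2},\qquad z_t=w_t/\sqrt{V(w_t)}.$$
The map $w\mapsto w/\sqrt{V(w)}$ is $\varepsilon^{-1/2}$-Lipschitz and $|z_t|\le1$. So Lemma 2 also applies to $z_t$, with $\kappa=C\mu/\sqrt\varepsilon$. Distinguishing $|D_t|\le1$ from $|D_t|>1$, we see that
$$\frac{(D_t'x_t)^2}{V(D_t)}\ge(z_t'x_t)^2,\qquad |\nabla V(D_t)|\le\frac{2|z_t|}{\sqrt\varepsilon}. \tag{8}$$

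*Step 2: the Lyapunov inequality.* Write $v=D_t'x_t$ and $y=(\theta_t-u_t)'x_t$, so that $\tilde\theta_{t+1}-u_t=D_t+\gamma_t(e_{t+1}+y-v)x_t$. Since $\gamma_t|x_t|^2\le1$ and $2v(y-v)+(y-v)^2=y^2-v^2$,
$$\mathbb E\big[|\tilde\theta_{t+1}-u_t|^2\mid\mathcal F_t\big]-|D_t|^2\le\gamma_t(y^2-v^2)+C\mu^2|x_t|^2\le-\gamma_tv^2+C\mu(\mu+b^2)|x_t|^2.$$
Concavity of the square root and convexity of $V$ give, respectively,
$$V(\tilde\theta_{t+1}-u_t)\le V(D_t)+\frac{|\tilde\theta_{t+1}-u_t|^2-|D_t|^2}{2V(D_t)},$$
$$V(D_{t+1})\le V(\tilde\theta_{t+1}-u_t)+|\nabla V(D_{t+1})|\,|u_{t+1}-u_t|.$$
All terms are integrable, because $|\tilde\theta_t|\le|\tilde\theta_{t-1}|+|X_t|$. Using (7), (8) and $V\ge\varepsilon$, we obtain
$$\tfrac12\mathbb E[\gamma_t(z_t'x_t)^2]\le\mathbb EV(D_t)-\mathbb EV(D_{t+1})+C\mu\Big(\frac{\mu+b^2}{\varepsilon}+\frac{b}{\sqrt\varepsilon}\,\mathbb E|z_{t+1}|\Big). \tag{9}$$

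Let $S=T^{-1}\sum_{t=0}^T\mathbb E|z_t|^2$. Sum (9), use $V(D_0)\le C$, and apply Lemma 2(c), bounding the terms with $t<d$ or $t=T$ by $1$. This gives
$$S\le C\Big(\frac1{T\mu}+\frac{\mu+b^2}\varepsilon+b\sqrt{S/\varepsilon}\Big),\qquad\text{hence}\qquad S\le C\Big(\frac1{T\mu}+\frac{\mu+b^2}\varepsilon\Big).$$
If $p=2$, take $\varepsilon=1$ and use $|w_t|^2\le\sqrt2\,|z_t|^2$. If $p=1$, take $\varepsilon=(\sqrt\mu+b)/2$ and use $|w_t|\le V(w_t)\le|z_t|^2+\varepsilon$. In both cases
$$\frac1T\sum_{t=0}^{T}\mathbb E|w_t|^p\le C\big[(T\mu)^{-1}+(\sqrt\mu+b)^p\big]. \tag{10}$$

*Step 3: the prediction risk.* Since $\hat\theta_t$ is the projection of $\tilde\theta_t$ on a ball containing $\theta_t$,
$$|\hat\theta_t-\theta_t|\le\min(2R,\,|D_t|+Lb)\le C(|w_t|+b).$$
Apply Lemma 2(b) to $w_t$ and Lemma 2(a) to $\hat\theta_t/R$. As $|w_t|,b,\mu\le1$ and $|\mathbb Ex_t|\le C\rho^t$, we get
$$|\mathbb E\Delta_t|+\mathbb E|\Delta_t|^p+\mathbb E|\Delta_t|^q\le C\big(\mathbb E|w_t|^p+b^p+\mu+\rho^t\big). \tag{11}$$
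The $t$-th summand of (2) is at most a constant times the left side of (11). For $q=1$ this is the triangle inequality. For $q\ge2$ it follows from the independence of $\Delta_t$ and $e_{t+1}$ and from Taylor's bound
$$|\Delta-e|^q\le|e|^q-q\Delta\,e|e|^{q-2}+C\big(\Delta^2|e|^{q-2}+|\Delta|^q\big).$$
Averaging (11) over $t$ and using (10) proves (5). ∎

## 3 Aggregation of predictors

We use the predictor of [6] without modification. For $1\le j\le N$, let
$$\mu_j=T^{-2j/(2j+N)},\qquad \hat\theta^{(j)}=\hat\theta(\mu_j),\qquad f_{j,t}=\hat\theta^{(j)\prime}_{t-1}x_{t-1}.$$
The weights and the aggregate are
$$\alpha_{j,t}=\frac{\exp(-\eta\sum_{s=1}^{t-1}g_sf_{j,s})}{\sum_{i=1}^N\exp(-\eta\sum_{s=1}^{t-1}g_sf_{i,s})},\qquad \check\theta_{t-1}=\sum_{j=1}^N\alpha_{j,t}\hat\theta^{(j)}_{t-1}, \tag{12}$$
where $g_t$ is a subgradient of $f\mapsto|f-X_t|^q$ at $\check f_t=\check\theta_{t-1}'x_{t-1}$.

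**Theorem 1** *Under the assumptions of Section 1, let $N\ge2$, $\log T\le KN$ and $\eta=\eta_0\sqrt{\log N/T}$, where $K,\eta_0>0$. Then, with $C$ depending also on $K$ and $\eta_0$,*
$$\mathcal R_T(\check\theta)\le C\Big(T^{-1/(1+2\beta)}+T^{-\min(q,2)\beta/(1+2\beta)}+\sqrt{\log N/T}\Big). \tag{13}$$
*In particular, if $\log N=O(Tr_T^2)$, then (3) holds for $q=1$, for $q=2$ with $\beta\neq1/2$, and for $q\ge3$ with $\beta>1/2$.*

*Proof.* We follow the standard exponential weights argument [1, Chapter 2], used for unbounded data in [2]. We have $|g_tf_{j,t}|\le G_t:=C(|x_{t-1}|+|X_t|)^q$ and $\mathbb EG_t^2\le C$. Jensen's inequality and Hoeffding's lemma, applied on each sample path to the probability vector $(\alpha_{i,t})_i$, give
$$0\le\eta g_t\check f_t+\log\sum_i\alpha_{i,t}e^{-\eta g_tf_{i,t}}\le\eta^2G_t^2/2.$$
For each $j$, the logarithm equals $-\eta g_tf_{j,t}-\log(\alpha_{j,t+1}/\alpha_{j,t})$. Summing over $t\le s$ yields
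$$0\le\eta\sum_{t=1}^sg_t(\check f_t-f_{j,t})-\log(N\alpha_{j,s+1})\le\frac{\eta^2}2\sum_{t=1}^sG_t^2. \tag{14}$$
Take $s=T$. Since $\alpha_{j,T+1}\le1$ and the loss is convex,
$$\mathcal R_T(\check\theta)\le\mathcal R_T(\hat\theta^{(j)})+\frac{\log N}{\eta T}+C\eta.$$
Choose $j=\lceil\beta N\rceil$. The function $u\mapsto2u/(1+2u)$ is increasing and $2$-Lipschitz, so $e^{-2K}\le\mu_jT^{2\beta/(1+2\beta)}\le1$. Proposition 1 now gives (13).

The first two terms of (13) are $O(r_T)$ if $q\le2$ or $\beta\ge1/2$. The third is $O(r_T)$ if $\log N=O(Tr_T^2)$. ∎

Note that $Tr_T^2\ge T^{1/(1+2\beta)}$ for $q=1$, and $Tr_T^2\ge T^{|2\beta-1|/(1+2\beta)}$ in the other two cases. Every $N$ between $\log T$ and a fixed power of $T$ is therefore allowed.

## 4 Counterexamples

We now show that the list of pairs $(q,\beta)$ in Theorem 1 cannot be enlarged.

**Theorem 2** *Suppose that $(q,\beta)=(2,1/2)$, or that $q\ge3$ and $\beta\le1/2$. Take $d=1$, $\sigma\equiv1$, uniform signs $\xi_t=\pm1$, $X_0=\xi_0$, $N=\lceil\log T\rceil$ and $\eta=\eta_0\sqrt{\log N/T}$. For any $\eta_0,L>0$ and $\delta\in(0,1)$, there is a function $\theta$, independent of $T$ and satisfying the assumptions of Section 1, for which (3) fails.*

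*Proof.* We construct $\theta$ so that (3) would force the total weight of the experts to tend to zero at a suitable time.

*Construction.* Put $M=\sqrt{\log N}$ and
$$n=P=\lceil T^{2\beta/(1+2\beta)}\log T\rceil\ \text{ if }\beta<\tfrac12,\qquad n=\lceil\sqrt T\,M^{-5/4}\rceil,\ \ P=\lceil\sqrt T\,M^{3/2}\rceil\ \text{ if }\beta=\tfrac12.$$
Let $h=L_0(P/T)^\beta$, where $L_0=\min(1/4,\delta,L)$. As $T\to\infty$,
$$\eta n\to0,\qquad h\sqrt n\to\infty,\qquad nMr_T\to0. \tag{15}$$

For $m\ge2$, let $I_m=[2^{-m},2^{1-m}]$ and choose $T_m$ so large that $M\ge2^m$ at $T=T_m$. With $T=T_m$, place a symmetric tent of height $h$ on each interval $[4kP/T,(4k+2)P/T]$, $k\in\mathbb N$, contained in $I_m$. Let $\theta$ be the supremum of all these tents. Each is $\beta$-Lipschitz with constant $L_0$, hence so is $\theta$. Also $0\le\theta\le L_0$, which gives $2/3\le|X_t|\le4/3$.

Suppose that (3) holds, and let $T\to\infty$ along $(T_m)$. Write $\Delta_i$ and $\Delta_i^{(j)}$ for the errors in (2) of $\check\theta$ and $\hat\theta^{(j)}$. They are bounded, and since $q\ge2$,
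$$\mathbb E|a-\xi_0|^q-1\ge a^2\quad(a\in\mathbb R),\qquad g_i=-q\xi_i+O(|\Delta_{i-1}|). \tag{16}$$
In particular $\sum_{i<T}\mathbb E\Delta_i^2\le CTr_T$.

At least $cT/M$ integers $t$ lie both in the middle third of $TI_m$ and in an interval $((4k+3)P,(4k+4)P]$. By averaging and (15), one of them satisfies, with $s=t-n$,
$$\mathbb E\Delta_t^2+\frac1n\sum_{i=s}^{t-1}\mathbb E\Delta_i^2\le CMr_T=o(1/n). \tag{17}$$
Fix this $t$. For $s\le i\le t$ we have $\theta_i=0$ and $X_i=\xi_i$.

*Freezing the weights.* Let $\pi_j=\alpha_{j,s+1}$, which is $\mathcal F_s$-measurable, and let $\bar\theta=\sum_j\pi_j\hat\theta_t^{(j)}$. The weight $\alpha_{j,t+1}$ is proportional to $\pi_je^{-H_j}$, where $H_j=\eta\sum_{i=s+1}^tg_if_{j,i}=O(\eta n)$. Hence $|\check\theta_t-\bar\theta|\le C\sum_j\pi_j|H_j|$. Jensen's inequality, (16) and the orthogonality of martingale increments given $\mathcal F_s$ yield
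$$\mathbb E|\check\theta_t-\bar\theta|^2\le C\,\mathbb E\sum_j\pi_jH_j^2\le C\eta^2n\Big(1+\sum_{i=s}^{t-1}\mathbb E\Delta_i^2\Big).$$
As $|\check\theta_t|=|\Delta_t|$, it follows from (15) and (17) that
$$\|\bar\theta\|_2=o(n^{-1/2}). \tag{18}$$

*The experts.* Put $\Gamma_{j,i}=\mu_jX_{i-1}^2/(1+\mu_jX_{i-1}^2)\in[c\mu_j,2\mu_j]$. The unprojected estimator is $\tilde\theta_i^{(j)}=B_{j,i}+Z_{j,i}$, where both parts start at $0$ and
$$B_{j,i}=(1-\Gamma_{j,i})B_{j,i-1}+\Gamma_{j,i}\theta_{i-1},\qquad Z_{j,i}=(1-\Gamma_{j,i})Z_{j,i-1}+\Gamma_{j,i}\xi_i/X_{i-1}.$$
Clearly $0\le B_{j,i}\le1/4$. From $\mathbb EZ_{j,i}^2\le(1-c\mu_j)\mathbb EZ_{j,i-1}^2+C\mu_j^2$ we get $\mathbb EZ_{j,i}^2\le C\mu_j$.

If $\mu_j\le1/P$, then $B_{j,s}\ge ch$. Indeed, the last $\lceil8/\mu_j\rceil$ times before $s$ lie in $TI_m$, because $\mu_j\ge T^{-2/3}$. Over these times the $\theta_i$ sum to at least $ch/\mu_j$, and each has a coefficient at least $c\mu_j$ in $B_{j,s}$.

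The variables $\zeta_i=\xi_i\xi_{i-1}$, $s<i\le t$, are independent uniform signs, independent of $\mathcal F_s$. With $\lambda_j=(1+\mu_j)^{-n}$, recursion (4) gives
$$\hat\theta_t^{(j)}=\lambda_j(B_{j,s}+Z_{j,s})+\sum_{k=0}^{n-1}\frac{\mu_j\,\zeta_{t-k}}{(1+\mu_j)^{k+1}}+O(\lambda_jZ_{j,s}^2). \tag{19}$$
The last term accounts for the projection on $[-1,1]$, since
$$(|\tilde\theta_t^{(j)}|-1)_+\le\lambda_j(|\tilde\theta_s^{(j)}|-1)_+\le\lambda_j(|Z_{j,s}|-3/4)_+\le\lambda_jZ_{j,s}^2.$$
Finally, $\mu_{j+1}/\mu_j\le e^{-1/9}$ and $\lambda_j\le e^{-n\mu_j/2}$. Therefore $\sum_j\lambda_j\mu_j^a\le Cn^{-a}$ for $a\in\{1/2,1\}$.

*Large step sizes.* Let $Y=\sum_{i=s+1}^t\zeta_i$, so that $\|Y\|_2=\sqrt n$. By (18) and (19),
$$o(1)=\mathbb E[\bar\theta Y]=\sum_j(1-\lambda_j)\,\mathbb E\pi_j+O(n^{-1/2}).$$
Since $\lambda_j\le1/2$ when $\mu_j\ge1/n$, we obtain $\sum_{\mu_j\ge1/n}\mathbb E\pi_j\to0$.

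*Small step sizes.* If $\mu_j\le1/P$, then $\lambda_j\ge1/e$. So (18) and (19) also give
$$o(n^{-1/2})=\mathbb E\bar\theta\ge ch\sum_{\mu_j\le1/P}\mathbb E\pi_j-Cn^{-1/2}.$$
Thus $\sum_{\mu_j\le1/P}\mathbb E\pi_j\to0$, by (15). When $\beta<1/2$ we have $n=P$, and this already contradicts $\sum_j\pi_j=1$.

*Intermediate step sizes.* When $\beta=1/2$, there remain $O(\log M)$ indices with $1/P<\mu_j<1/n$. For each of them, Proposition 1 and (16) give
$$\sum_{i<T}\mathbb E(\Delta_i^{(j)})^2\le C(P+T/n)\le C\sqrt T\,M^{3/2},$$
while $\sum_{i<T}\mathbb E\Delta_i^2\le C\sqrt T$. We use the left inequality in (14) and split $g_i$ as in (16). Martingale orthogonality and the Cauchy–Schwarz inequality then yield
$$\mathbb E\log_+(N\pi_j)\le\eta\,\mathbb E\Big|\sum_{i=1}^sg_i\big(\Delta_{i-1}-\Delta^{(j)}_{i-1}\big)\Big|\le C\eta\sqrt T\,M^{3/4}\le CM^{7/4}.$$
By concavity of the logarithm, $\pi\le1/N+\log_+(N\pi)/\log N$ for $\pi\in[0,1]$. Hence $\mathbb E\pi_j\le CM^{-1/4}$, and these indices have total expected weight $O(M^{-1/4}\log M)=o(1)$. This again contradicts $\sum_j\pi_j=1$. ∎
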